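\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs,natbib,times}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\bm{w}}
\newcommand{\hw}{\widehat{\bm{w}}}
\newcommand{\PG}{\widetilde{\Phi}^\dagger_G}
\newcommand{\PS}{\widetilde{\Phi}^*}
\newcommand{\pto}{\xrightarrow{\mathrm{p}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Convergence of Moment Matching Synthetic Controls\\ by an Elementary Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

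\begin{abstract}
The Moment Matching Synthetic Control Method (MMSCM) of Kato and Ohda weights untreated units so as to reproduce the first $G$ moments of a treated unit. Their main theorem says that, under a mixture model, the method recovers the mixing weights and estimates the treatment effect up to noise. Its proof combines a uniform law of large numbers, the consistency argument for extremum estimators, and Hausdorff's moment theorem. In this study, we give a one-page, self-contained proof based on the linearity of the moment equations. Their solution set stops shrinking at a finite $G$, so no limit in $G$ has to be analyzed. The distance to that set is at most a constant times the objective, because this inequality only needs checking at finitely many vertices. What remains is the variance of a sample mean. The proof needs no rank or uniqueness condition, and it yields a root-$T_0$ rate for $T_0$ periods of stationary outcomes. We state the theorem with the conventions that the original proof uses tacitly, and show by examples that it is false without them.
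\end{abstract}

\section{Introduction}
A synthetic control method \citep[SCM,][]{AG2003,ADH2010} predicts what would have happened to a treated unit by a weighted average of untreated units. When outcomes are noisy, least-squares weights are in general inconsistent \citep{FP2021}. \citet{KO} therefore model the distribution of the treated unit as a mixture of those of the untreated units, and fit the weights by matching $G$ moments over $T_0$ pre-treatment periods.

Their main theorem makes three claims. As $T_0\to\infty$, the estimated weights approach the minimizers of a population objective. As $G\to\infty$, these minimizers approach the mixing weights. Finally, the estimated treatment effect approaches the true effect plus a combination of error terms.

We obtain all three claims from the fact that each moment equation is affine in the weights. The solution sets then form a decreasing chain of affine subspaces, which must stabilize. Moreover, the objective is piecewise affine, so it bounds the distance to its own zero set. One chain of inequalities now controls the error of the weights by the errors of the sample moments.

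This study contributes the following:
\begin{itemize}
\item A short proof of the convergence theorem that uses only elementary convexity, bounded convergence, and the Cauchy--Schwarz and Markov inequalities.
\item Two sharper conclusions from the same argument: finitely many moments determine the set of mixing weights, and the estimator satisfies a finite-sample error bound.
\end{itemize}

Sections~\ref{sec:setting} and~\ref{sec:recap} describe the setting and the estimator. Section~\ref{sec:main} states the theorem and explains how it corresponds to the original statement. Section~\ref{sec:discuss} shows that more literal readings of that statement are false. The entire proof is in Appendix~\ref{app:proof}.

\textbf{Related work.}
The closest work is the appendix of \citet{KO}, which contains the only earlier proof known to us. It cites \citet{PP1989} for uniform convergence, follows the standard consistency argument \citep[see][Theorem~2.1]{NM1994}, and appeals to \citet{Hausdorff1921} for the limit in $G$. Table~\ref{tab:compare} compares the two proofs.

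Similar questions have been studied for other SCMs. \citet{ZZZ2024} derive a rate for the quantile-based weights of \citet{Gunsilius2023} under an eigenvalue condition. \citet{Liu2026} identifies mixing weights by Wasserstein matching when the untreated distributions are affinely independent. \citet{KG2025} allow non-unique weights in a regression model and work with a polytope of approximate solutions to linear moment equations.

The devices in our proof are classical, and we prove each one in the form needed. The distance inequality is a special case of the error bound of \citet{Hoffman1952}, or of the weak sharpness of minima of linear programs \citep{MM1979,BF1993}. Deriving rates from such a lower bound on the objective is familiar from set estimation \citep{CHT2007}. Our approximation of an indicator function is a variant of the discontinuity factor of \citet{Phragmen1904}, which \citet{Mikusinski1959} applies to moments. The covariance bound is of the type given by \citet{Ibragimov1962}, and we derive it from the covariance identity of \citet{Hoeffding1940}. Our contribution is to reduce the theorem to these elementary steps.

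\begin{table}[t]
\centering
\caption{Comparison of the proofs.}
\label{tab:compare}
\small
\begin{tabular}{lll}
\toprule
Step & \citet{KO} & This study\\
\midrule
Sampling error & Uniform law of large numbers (cited) & Variance of a sample mean\\
Objective to weights & $\varepsilon/3$ and neighborhood argument & Inequality at vertices\\
Moments to distributions & Hausdorff's theorem (cited) & One explicit limit\\
$G\to\infty$ & Asserted from the same theorem & Stops at a finite $G$\\
Treatment effect & Not written out & One identity\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setting}
\label{sec:setting}
Unit $0$ is treated after period $T_0$, and units $1,\dots,J$ are never treated. The number $J$ is fixed. Weights lie in the simplex $\Delta^J\coloneqq\{\w\in[0,1]^J:\sum_{j=1}^Jw_j=1\}$, and $\|\cdot\|$ is the Euclidean norm.

\subsection{Potential Outcomes and Observations}
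Let $(Y^N_{j,t})_{t\ge1}$ be the outcomes of unit $j$ without treatment, and let $P_{j,t}$ be the law of $Y^N_{j,t}$. Let $Y^I_{0,t}$ be the integrable outcome of unit $0$ under treatment. The observation $Y_{j,t}$ equals $Y^I_{0,t}$ if $j=0$ and $t>T_0$, and equals $Y^N_{j,t}$ otherwise.

\subsection{Treatment Effect}
As in Sections~2.3 and~4.3 of \citet{KO}, the treatment effect and the error terms are
\[
\tau_{0,t}\coloneqq\E[Y^I_{0,t}]-\E[Y^N_{0,t}],\qquad
\epsilon_{j,t}\coloneqq Y_{j,t}-\E[Y_{j,t}].
\]

\section{Recap of the MMSCM}
\label{sec:recap}
Fix positive numbers $v_1,v_2,\dots$, and put $V_G\coloneqq\sum_{\gamma=1}^Gv_\gamma$. The sample moments and the sample objective are
\[
\widehat m_{j,\gamma}\coloneqq\frac1{T_0}\sum_{s=1}^{T_0}(Y^N_{j,s})^\gamma,\qquad
\widehat Q_G(\w)\coloneqq\sum_{\gamma=1}^Gv_\gamma\Big|\widehat m_{0,\gamma}-\sum_{j=1}^Jw_j\widehat m_{j,\gamma}\Big|.
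\]
The MMSCM estimators are
\[
\hw\in\argmin_{\w\in\Delta^J}\widehat Q_G(\w),\qquad
\widehat\tau_{0,t}\coloneqq Y^I_{0,t}-\sum_{j=1}^J\widehat w_jY_{j,t}\quad(t>T_0),
\]
where ties may be broken in any measurable way.

Replacing $\widehat m_{j,\gamma}$ by $\E[(Y^N_{j,t})^\gamma]$ in $\widehat Q_G$ gives the population objective $Q_G$. Its set of minimizers is $\PG\coloneqq\argmin_{\w\in\Delta^J}Q_G(\w)$. Replacing $\widehat m_{j,\gamma}$ by $\E[\widehat m_{j,\gamma}]$ instead gives a function $\overline Q_G$, which equals $Q_G$ when the outcomes are stationary.

The convergence theorem of \citet{KO}\footnote{This is Theorem~5.8 of the version cited. It extends Theorem~6.2 of the February 2025 version, whose title ends in ``Density Matching.''} asserts that, as $T_0\to\infty$ and then $G\to\infty$,
\begin{equation}
\label{eq:original}
\hw\pto\w^*_G\in\PG,\qquad
\w^*_G\to\w^*\in\PS,\qquad
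\widehat\tau_{0,t}\pto\tau_{0,t}+\epsilon_{0,t}-\sum_{j=1}^Jw^*_j\epsilon_{j,t},
\end{equation}
where $\PS$ is the set of mixing weights defined below.

\section{Convergence by an Error Bound}
\label{sec:main}

\subsection{Core Assumptions}
The first three assumptions are those listed in the original theorem.

\begin{assumption}[Boundedness]
\label{asm:bounded}
$Y^N_{j,t}\in[0,1]$ for all $j$ and $t$.
\end{assumption}

\begin{assumption}[Mixture model]
\label{asm:mixture}
The set $\PS$ of all $\w\in\Delta^J$ such that $P_{0,t}=\sum_{j=1}^Jw_jP_{j,t}$ for every $t$ is nonempty.
\end{assumption}

\begin{assumption}[Weak dependence]
\label{asm:mixing}
For each $j$, the process $(\epsilon_{j,s})_{s\le T_0}$ is stationary, and its strong mixing coefficients satisfy $\sum_{k\ge1}\alpha_j(k)\le M$ for a constant $M$.
\end{assumption}

Here $\alpha_j(k)$ is the supremum of $|\Pr(A\cap B)-\Pr(A)\Pr(B)|$ over all $s$, all events $A$ determined by the errors of unit $j$ up to period $s$, and all events $B$ determined by those from period $s+k$ onward.

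Kato and Ohda also treat $Q_G$, without a time index, as the population counterpart of $\widehat Q_G$. We record this convention explicitly.

\begin{assumption}[Population objective]
\label{asm:population}
The outcomes $Y^N_{j,t}$ are stationary or, more generally, for every $G$ and $t$ the nonrandom quantity
\[
\rho_{T_0,G}\coloneqq\max_{\w\in\Delta^J}\big|\overline Q_G(\w)-Q_G(\w)\big|
\]
tends to zero as $T_0\to\infty$.
\end{assumption}

In particular, the restriction of $Q_G$ to $\Delta^J$ is the same in every period, and so is $\PG$. For stationary outcomes, $\rho_{T_0,G}=0$.

\subsection{Convergence Analysis}
The set $\PG$ is nonempty, closed, and convex. Let $\w^*_G$ be its point nearest to $\hw$.

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{asm:bounded}--\ref{asm:population}, the following statements hold.
\begin{enumerate}
\item[(i)] For every $G$, $\hw-\w^*_G\pto0$ as $T_0\to\infty$. In fact, there is a constant $C$, independent of $T_0$ and $G$, such that
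\begin{equation}
\label{eq:rate}
\E\|\hw-\w^*_G\|\le C\left(\frac{V_G}{\sqrt{T_0}}+\rho_{T_0,G}\right).
\end{equation}
\item[(ii)] There is a finite $G_0$ such that $\PG=\PS$ for every $G\ge G_0$.
\item[(iii)] For every $G$ and every $t>T_0$,
\[
\Big|\widehat\tau_{0,t}-\tau_{0,t}-\Big(\epsilon_{0,t}-\sum_{j=1}^Jw^*_{G,j}\epsilon_{j,t}\Big)\Big|
\le\sqrt J\,\|\hw-\w^*_G\|.
\]
Hence the left side tends to zero in probability as $T_0\to\infty$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:proof} contains the proof. Parts (i)--(iii) give the three claims in \eqref{eq:original}, since $\w^*_G$ is itself a mixing weight once $G\ge G_0$. If $\PS=\{\w^*\}$, then $\w^*_G=\w^*$ for all such $G$, and \eqref{eq:original} holds with this fixed limit. Taking expectations in (iii) then shows that $\widehat\tau_{0,t}$ is asymptotically unbiased, with bias $O(T_0^{-1/2})$ for stationary outcomes.

\begin{remark}[Relationship to the original statement]
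\label{rem:reading}
Theorem~\ref{thm:main} makes three points precise, each in the way the original proof does.

First, Assumption~\ref{asm:population} is not listed in the original statement, but it excludes no case covered by the original proof. That proof starts by claiming $\max_{\Delta^J}|\widehat Q_G-Q_G|\pto0$. Step~3 of our proof shows $\max_{\Delta^J}|\widehat Q_G-\overline Q_G|\pto0$ from Assumptions~\ref{asm:bounded} and~\ref{asm:mixing} alone. Their claim therefore holds if and only if $\rho_{T_0,G}\to0$.

Second, when minimizers are not unique, convergence means that the distance to the set tends to zero, so $\w^*_G$ may depend on the sample. This is what the original argument with open neighborhoods of the set establishes.

Third, the original proof lets $T_0\to\infty$ before $G\to\infty$. The bound \eqref{eq:rate} also permits any joint limit along which its right side vanishes. For stationary outcomes, $V_G=o(\sqrt{T_0})$ suffices.
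\end{remark}

\section{Discussion}
\label{sec:discuss}
We show that none of the three conventions in Remark~\ref{rem:reading} can simply be dropped. The examples have $J=2$ and apply to every tie-breaking rule. They are not used in the proof of Theorem~\ref{thm:main}.

\subsection{Time-Varying Means}
Let $U_s,U'_s$ $(s\ge1)$ be independent and uniform on $[-1/4,1/4]$. Put $\mu_s=1/2+(-1)^s/4$ and
\[
Y^N_{0,s}=\mu_s+U_s,\qquad Y^N_{1,s}=\mu_s+U'_s,\qquad Y^N_{2,s}=Y^N_{0,s+1}.
\]
The error vectors $(U_s,U'_s,U_{s+1})$ are stationary and $1$-dependent, and Assumptions~\ref{asm:bounded}--\ref{asm:mixing} hold. Comparing means shows that $\PG=\PS=\{(1,0)\}$ for every $G$ and every period.

By telescoping, $|\widehat m_{0,\gamma}-\widehat m_{2,\gamma}|\le1/T_0$. Hence $\widehat Q_G(\hw)\le\widehat Q_G(0,1)\le V_G/T_0$, and the term $\gamma=1$ gives
\[
\widehat w_1\,\Big|\sum_{s=1}^{T_0}(U_s-U'_s)\Big|\le1+\frac{V_G}{v_1}.
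\]
The absolute value tends to infinity in probability by the central limit theorem. Thus $\hw\pto(0,1)$ for every $G$, which is the wrong vertex, and the absolute bias of $\widehat\tau_{0,t}$ tends to $1/2$. Assumptions~\ref{asm:bounded}--\ref{asm:mixing} alone therefore do not imply \eqref{eq:original}.

\subsection{Non-Unique Weights and Joint Limits}
Let $v_\gamma=1$, and let all the $Y^N_{j,s}$ be independent. Take units $0$ and $1$ uniform on $\{0,1\}$, and unit $2$ uniform on $\{a,1\}$ with $a\in\{0,1/2\}$. All four assumptions hold. Let $p_j$ be the fraction of ones among the pre-treatment outcomes of unit $j$. The $p_j$ are i.i.d.\ and ties have vanishing probability, so each strict ordering has probability tending to $1/6$. When $p_0$ is the smallest,
\[
\widehat Q_G(\w)=G(p_1-p_0)+w_2\Big(G(p_2-p_1)+(1-p_2)\sum_{\gamma=1}^Ga^\gamma\Big).
\]

\textbf{Non-unique weights.} If $a=0$, then $\PS=\Delta^2$. The only minimizer is $(1,0)$ when $p_0<p_1<p_2$, and $(0,1)$ when $p_0<p_2<p_1$. So $\hw$ does not converge to any fixed point, whatever $G$ is.

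\textbf{Joint limits.} If $a=1/2$, then $\PS=\{(1,0)\}$. Take $G=T_0$. When $p_0<p_2<p_1$, we have $G(p_2-p_1)\le-1$, so the coefficient of $w_2$ is negative and $\hw=(0,1)$. So consistency can fail if $G$ grows with $T_0$ without restriction.

\section{Conclusion}
This study derived the convergence theorem for the MMSCM from the linearity of its moment equations. A dimension count replaces the limit in the number of moments, and an inequality checked at finitely many vertices reduces consistency to a variance bound. The argument covers every case treated by the original proof and also provides a rate.

\appendix
\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

\textbf{Notation.}
For a period $t$ and $\w\in\mathbb R^J$, define
\[
\nu_{\w}\coloneqq P_{0,t}-\sum_{j=1}^Jw_jP_{j,t},\qquad
g_\gamma(\w)\coloneqq\int_{[0,1]}x^\gamma\,\mathrm d\nu_{\w}(x).
\]
Each $g_\gamma$ is affine, and $Q_G=\sum_{\gamma\le G}v_\gamma|g_\gamma|$. Since $Q_G$ vanishes on the nonempty set $\PS$, its minimum is zero, and
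\[
\PS\subseteq\PG=\Delta^J\cap L_G,\qquad L_G\coloneqq\{\w\in\mathbb R^J:g_1(\w)=\dots=g_G(\w)=0\}.
\]

\begin{proof}
\textbf{Step 1: Finitely many moments suffice.}
The nonempty affine subspaces $L_1\supseteq L_2\supseteq\cdots$ lose dimension at each strict inclusion, so they are constant from some $G_0$ onward. Let $G\ge G_0$ and $\w\in\PG$. Then $\w$ belongs to all the sets $\widetilde\Phi^\dagger_1,\widetilde\Phi^\dagger_2,\dots$, so in every period $\nu_{\w}$ has total mass zero and all moments zero. For $y>0$,
\[
\nu_{\w}([0,y])=\lim_{k\to\infty}\int_{[0,1]}\exp\Big(-\frac{(x/y)^k}{k}\Big)\,\mathrm d\nu_{\w}(x)=0.
\]
The first equality is bounded convergence. The second holds because each integrand is a power series in $x$ that converges uniformly on $[0,1]$. Hence $\nu_{\w}=0$ in every period, that is, $\w\in\PS$. This proves (ii).

\textbf{Step 2: The objective bounds the distance.}
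Let $d(\w)$ be the distance from $\w$ to the convex set $\PG$; it is a convex function. The signs of $g_1,\dots,g_G$ divide $\Delta^J$ into finitely many closed polytopes, on each of which $Q_G$ is affine. Since $d=0$ at every point of $\Delta^J$ where $Q_G=0$, we can choose $K>0$ so that
\begin{equation}
\label{eq:errorbound}
d(\w)\le K\,Q_G(\w)
\end{equation}
at the finitely many vertices of these polytopes. The function $d-KQ_G$ is convex on each polytope, so \eqref{eq:errorbound} holds on all of $\Delta^J$. Increasing $G$ beyond $G_0$ leaves $d$ unchanged and does not decrease $Q_G$. Thus one $K$ serves for every $G$.

\textbf{Step 3: Sampling error.}
By the triangle inequality, on $\Delta^J$,
\[
|\widehat Q_G-\overline Q_G|\le D\coloneqq\sum_{\gamma=1}^G\sum_{j=0}^Jv_\gamma\big|\widehat m_{j,\gamma}-\E[\widehat m_{j,\gamma}]\big|.
\]
So $|\widehat Q_G-Q_G|\le\eta\coloneqq D+\rho_{T_0,G}$. Take any $\w^\circ\in\PS$. By \eqref{eq:errorbound}, the minimality of $\hw$, and $Q_G(\w^\circ)=0$,
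\begin{equation}
\label{eq:chain}
K^{-1}\|\hw-\w^*_G\|\le Q_G(\hw)\le\widehat Q_G(\hw)+\eta\le\widehat Q_G(\w^\circ)+\eta\le2\eta.
\end{equation}
To bound $D$, fix $j$ and $\gamma$. The variable $Z_s\coloneqq(Y^N_{j,s})^\gamma$ is a function of $\epsilon_{j,s}$ and equals $\int_0^1\mathbf 1\{Z_s>a\}\,\mathrm da$. Hence, for $s<s'\le T_0$,
\[
\Cov(Z_s,Z_{s'})=\int_0^1\!\!\int_0^1\Cov\big(\mathbf 1\{Z_s>a\},\mathbf 1\{Z_{s'}>b\}\big)\,\mathrm da\,\mathrm db\le\alpha_j(s'-s).
\]
Together with $\Var(Z_s)\le1$, this gives $\Var(\widehat m_{j,\gamma})\le(1+2M)/T_0$. Therefore
\[
\E[D]\le(J+1)V_G\sqrt{(1+2M)/T_0}.
\]
Taking expectations in \eqref{eq:chain} gives \eqref{eq:rate}, and Markov's inequality completes (i).

\textbf{Step 4: Treatment effect.}
For $t>T_0$, we have $Y^I_{0,t}=\tau_{0,t}+\E[Y^N_{0,t}]+\epsilon_{0,t}$. The equation $g_1(\w^*_G)=0$ says that $\E[Y^N_{0,t}]=\sum_{j=1}^Jw^*_{G,j}(Y_{j,t}-\epsilon_{j,t})$. Therefore
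\[
\widehat\tau_{0,t}-\tau_{0,t}-\Big(\epsilon_{0,t}-\sum_{j=1}^Jw^*_{G,j}\epsilon_{j,t}\Big)=\sum_{j=1}^J(w^*_{G,j}-\widehat w_j)Y_{j,t}.
\]
Since $Y_{j,t}\in[0,1]$ for $j\ge1$, the Cauchy--Schwarz inequality gives (iii).
\end{proof}

\end{document}
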